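\documentclass[10pt,conference]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}

\newcommand\tildeO{\tilde{\mathcal O}}
\newcommand\reals{\mathbb{R}}
\newcommand\EXP{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\DeclareMathOperator\TR{Tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short regret analysis of Thompson sampling with dynamic episodes for unknown linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\tildeO(\sigma_w^2(n+m)\sqrt{nT})$ Bayesian regret bound of Gagrani et al.~\cite{gagrani} for Thompson sampling in an unknown linear system with quadratic cost. Their algorithm has a minimum episode length $T_{\min}$, and much of their analysis controls how far the posterior covariance can move within an episode. We show that no such control is needed. The times at which it fails are few, and at those times the controller can be evaluated in the true model, where there is no estimation error. The algorithm and the assumptions are unchanged, and $T_{\min}$ enters the bound only additively.
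\end{abstract}

\section{Introduction}

Controlling a linear system with quadratic cost and unknown dynamics is a basic problem in adaptive control and reinforcement learning. Over a finite horizon~$T$, a learning algorithm is judged by its regret relative to a controller that knows the dynamics.

Regret of order $\tildeO(\sqrt T)$, where $\tildeO(\cdot)$ suppresses constants and logarithmic factors, has been obtained with high probability by optimism~\cite{abbasi-lq}, by certainty equivalence~\cite{mania,simchowitz}, and by Thompson sampling~\cite{abeille,kargin}. For Bayesian regret, which is averaged over a prior, Ouyang et al.~\cite{ouyang} obtained this rate using Thompson sampling with dynamic episodes (TSDE). They assumed that every possible closed loop matrix is a contraction. Gagrani et al.~\cite{gagrani} weakened this to uniform exponential stability by imposing a minimum episode length. Kim et al.~\cite{kim} later analyzed a different algorithm, which injects excitation noise.

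In this paper, we give a simpler proof of the main theorem of~\cite{gagrani}. That paper compares the covariance at each time with the covariance at the start of the episode. The comparison costs a random factor raised to the power $T_{\min}$, which must then be carried through the analysis. Instead, we call a time \emph{stale} if the Gram matrix of the data has doubled in some direction since the episode began. There are only $\tildeO(\sqrt T)$ stale times. At these times we use the value function of the current controller in the \emph{true} system, so the estimation error drops out of the regret.

The other ingredients are known, and we prove them here in the form we need. The three-term regret decomposition is adapted from~\cite{abbasi-lq,ouyang}. The count of episodes and the treatment of the sampled average cost are from~\cite{ouyang}, and the bound on the state is from~\cite{gagrani}. Counting the batches in which the Gram matrix doubles is a standard device in batched learning~\cite{wang,chan}. The estimation error is handled by the log-determinant potential and the method of mixtures~\cite{pena,abbasi-bandit}, in operator norm form~\cite{ziemann}, and is transferred to posterior samples as in~\cite{russo}.

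\section{Model and problem formulation}

The model is that of~\cite{gagrani}. The state $x_t\in\reals^n$ and the control $u_t\in\reals^m$ satisfy $x_1=0$ and
\[
  x_{t+1}=Ax_t+Bu_t+w_t=\theta^\top z_t+w_t,
\]
where $\theta^\top=[A,B]$, $z_t=[x_t^\top,u_t^\top]^\top\in\reals^d$, $d=n+m$, and the $w_t$ are i.i.d.\ $\mathcal N(0,\sigma_w^2I)$. The cost at time $t$ is $c(x_t,u_t)=x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

For stabilizable $(A,B)$, let $S=S(\theta)\succeq0$ solve the Riccati equation. The optimal average cost is $J(\theta)=\sigma_w^2\TR S(\theta)$, and the optimal gain is $G=G(\theta)=-(R+B^\top SB)^{-1}B^\top SA$. In terms of this gain, the Riccati equation reads
\begin{equation}\label{eq:riccati}
  S=Q+G^\top RG+(A+BG)^\top S(A+BG).
\end{equation}

The true parameter is a random variable $\theta_1$. It is independent of the noise, and the randomization used by the policy is independent of both. The Bayesian regret of a policy $\pi$ is
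\[
  R(T;\pi)=\EXP^\pi\Bigl[\sum_{t=1}^Tc(x_t,u_t)-TJ(\theta_1)\Bigr].
\]

\section{Thompson sampling based learning algorithm}

\begin{assumption}\label{ass:prior}
  The prior of $\theta_1$ is the law of a matrix with independent Gaussian columns of common covariance $\Sigma_1\succ0$, conditioned to lie in a compact set $\Omega_1\subset\reals^{d\times n}$.
\end{assumption}

Let $\mu_t$ be the posterior of $\theta_1$ given $h_t=(x_{1:t},u_{1:t-1})$. It has the same form as the prior, with covariance parameter given by
\[
  \Sigma_t^{-1}=\Sigma_1^{-1}+\sigma_w^{-2}\sum_{s<t}z_sz_s^\top .
\]

\subsection{Thompson sampling with dynamic episodes}

Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$. At time $t_k$, TSDE draws $\bar\theta_k\sim\mu_{t_k}$, and it applies $u_t=G(\bar\theta_k)x_t$ throughout the episode. With $t_1=1$ and $T_0=T_{\min}+1$, the time $t_{k+1}$ is the first $t>t_k+T_{\min}$ at which
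\[
  t-t_k>T_{k-1}\quad\text{or}\quad\det\Sigma_t<\tfrac12\det\Sigma_{t_k}.
\]
It follows that
\begin{equation}\label{eq:length}
  T_{\min}+1\le T_k\le T_{k-1}+1,
\end{equation}
and that $T_k=T_{k-1}+1$ unless $\det\Sigma_{t_{k+1}}<\frac12\det\Sigma_{t_k}$.

\subsection{The stability assumption and the minimum episode length}

\begin{assumption}\label{ass:type}
  There are positive constants $M_\theta$, $M_J$, $M_S$, $M_G$, $\alpha\ge1$ and $\delta<1$, called the \emph{type} of $\Omega_1$, such that for all $\theta,\phi\in\Omega_1$ with $\theta^\top=[A_\theta,B_\theta]$ and all integers $j\ge1$,
  \begin{gather*}
    \|\theta\|\le M_\theta,\quad \TR S(\theta)\le M_J,\quad \|S(\theta)\|\le M_S,\\
    \|[I,G(\theta)^\top]^\top\|\le M_G,\quad
    \|(A_\theta+B_\theta G(\phi))^j\|\le\alpha\delta^j.
  \end{gather*}
\end{assumption}

Let $T_{\min}^*=\lceil\log\alpha/(-\log\delta)\rceil$. If $T_{\min}\ge T_{\min}^*$, then \eqref{eq:length} gives
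\begin{equation}\label{eq:contract}
  \alpha\delta^{T_k}\le\delta\quad\text{for every }k.
\end{equation}

\subsection{Regret bound}

Throughout, $C$ denotes a constant that depends only on the type of $\Omega_1$ and may change from one occurrence to the next. Set $\ell=\log\bigl(3nT(1+\|\Sigma_1\|)\bigr)\ge1$.

\begin{theorem}\label{thm:regret}
  Suppose that Assumptions~\ref{ass:prior} and~\ref{ass:type} hold and $T_{\min}\ge T_{\min}^*$. Then, for every $T\ge1$,
  \[
    R(T;\mathtt{TSDE})\le C\sigma_w^2(n+m)\bigl(\sqrt{nT}+T_{\min}\bigr)\ell^{3/2}.
  \]
  In particular, for each such $T_{\min}$,
  \[
    R(T;\mathtt{TSDE})\le\tildeO\bigl(\sigma_w^2(n+m)\sqrt{nT}\bigr).
  \]
\end{theorem}

\begin{remark}
  The second bound is~\cite[Theorem~1]{gagrani}. The first also displays the dependence on $T_{\min}$ and $\Sigma_1$, both of which enter the constants in the proof in~\cite{gagrani}.
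\end{remark}

\section{Regret analysis}

Dividing $x_t$, $u_t$ and $w_t$ by $\sigma_w$ leaves the posteriors and the episodes unchanged and divides the regret by $\sigma_w^2$. We therefore take $\sigma_w=1$ and write $R(T)$ for the regret. Let $K_T$ be the number of episodes with $t_k\le T$. When a time $t$ is given, $k$ denotes the episode that contains it.

Define $V_t=I+\sum_{s<t}z_sz_s^\top$. Call a time $t\le T$ \emph{fresh} if
\[
  V_{t+1}\preceq2V_{t_k},
\]
and \emph{stale} otherwise. Since $V_t$ is nondecreasing, the fresh times of an episode precede its stale times. Let $N_T$ be the number of stale times.

In episode $k$, the true closed loop matrix and the cost matrix are
\[
  H_k=A_{\theta_1}+B_{\theta_1}G(\bar\theta_k),\quad
  Q_k=Q+G(\bar\theta_k)^\top RG(\bar\theta_k).
\]
The value matrix of this controller in the true system is
\begin{equation}\label{eq:lyapunov}
  \bar P_k=\sum_{j\ge0}(H_k^j)^\top Q_kH_k^j=Q_k+H_k^\top\bar P_kH_k.
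\end{equation}
By \eqref{eq:riccati}, $Q_k\preceq S(\bar\theta_k)$, so $\|\bar P_k\|\le\TR\bar P_k\le\alpha^2M_J/(1-\delta^2)$.

We use the sampled model at fresh times and the true model at stale times:
\[
  (\phi_t,P_t)=
  \begin{cases}
    (\bar\theta_k,S(\bar\theta_k)),&t\text{ fresh},\\
    (\theta_1,\bar P_k),&t\text{ stale}.
  \end{cases}
\]
In both cases, by \eqref{eq:riccati} or \eqref{eq:lyapunov},
\[
  c(x_t,u_t)=x_t^\top Q_kx_t=x_t^\top P_tx_t-z_t^\top\phi_tP_t\phi_t^\top z_t.
\]
Whether $t$ is fresh is determined by $z_{1:t}$. Hence $w_t$ is independent of $(\theta_1,z_t,P_t)$, and
\[
  \EXP[x_{t+1}^\top P_tx_{t+1}]=\EXP[z_t^\top\theta_1P_t\theta_1^\top z_t+\TR P_t].
\]
These expectations are finite by Lemma~\ref{lem:state} below. The last two displays give $R(T)=R_0(T)+R_1(T)+R_2(T)$, where
\begin{align*}
  R_0(T)&=\EXP\sum_{t=1}^T\bigl[\TR P_t-J(\theta_1)\bigr],\\
  R_1(T)&=\EXP\sum_{t=1}^T\bigl[x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\bigr],\\
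  R_2(T)&=\EXP\sum_{t\text{ fresh}}z_t^\top(\theta_1+\bar\theta_k)S(\bar\theta_k)(\theta_1-\bar\theta_k)^\top z_t.
\end{align*}
Stale times do not appear in $R_2(T)$, because $\phi_t=\theta_1$ at those times.

\begin{lemma}\label{lem:regret}
  The three terms satisfy
  \begin{enumerate}
    \item $R_0(T)\le Cd(\sqrt T+T_{\min})\,\ell^{3/2}$,
    \item $R_1(T)\le Cn\sqrt{dT}\,\ell^{3/2}$,
    \item $R_2(T)\le Cd\sqrt{nT}\,\ell^{3/2}$.
  \end{enumerate}
\end{lemma}

Since $n\le d$, adding these bounds proves Theorem~\ref{thm:regret}.

\subsection{Preliminary results}

The history $h_t$ determines the episode start times up to time $t$. If an episode starts at $t$, then its sample and $\theta_1$ have the same conditional law $\mu_t$ given $h_t$. Summing over $t\le T$ shows that, for any nonnegative measurable functions $g_t(\phi)$ of $(h_t,\phi)$,
\begin{equation}\label{eq:sampling}
  \EXP\sum_{k=1}^{K_T}g_{t_k}(\bar\theta_k)=\EXP\sum_{k=1}^{K_T}g_{t_k}(\theta_1).
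\end{equation}

We measure the size of the state, the growth of the determinants, and the estimation error by
\begin{align*}
  Z_T&=\max_{t\le T}\|z_t\|,\\
  L_T&=d\log_2\bigl(1+(1+\|\Sigma_1\|)TZ_T^2\bigr),\\
  \beta_T&=\max_{k\le K_T}\|V_{t_k}^{1/2}(\theta_1-\bar\theta_k)\|.
\end{align*}
The matrix $D=\sum_{t\le T}z_tz_t^\top$ has norm at most $TZ_T^2$. Bounding the eigenvalues of $I+D$ and of $I+\Sigma_1^{1/2}D\Sigma_1^{1/2}$ gives
\begin{equation}\label{eq:det}
  \det V_{T+1}\le2^{L_T},\qquad
  \frac{\det\Sigma_1}{\det\Sigma_{T+1}}\le2^{L_T}.
\end{equation}

The next two lemmas hold on every sample path. The third is the only concentration estimate we need. All three are proved in the appendices.

\begin{lemma}\label{lem:state}
  $Z_T\le C\max_{t\le T}\|w_t\|$.
\end{lemma}

\begin{lemma}\label{lem:count}
  The numbers of episodes and of stale times satisfy
  \begin{align*}
    K_T&\le1+\sqrt{2(L_T+1)T},\\
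    N_T&\le L_T\bigl(T_{\min}+2+\sqrt{3T}\bigr).
  \end{align*}
\end{lemma}

\begin{lemma}\label{lem:Y}
  There is a random variable $Y\ge1$ such that $\EXP[Y^{3/2}]\le C\ell^{3/2}$ and
  \[
    Z_T^2\le CnY,\qquad L_T\le CdY,\qquad\beta_T^2\le CdY.
  \]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:regret}}

\subsubsection{Bound on $R_0(T)$}
We have $\TR P_t=J(\bar\theta_k)\ge0$ at fresh times and $\TR P_t\le C$ at stale times. By \eqref{eq:length},
\[
  \sum_{t=1}^T\TR P_t\le\sum_{k=1}^{K_T}(T_{k-1}+1)J(\bar\theta_k)+CN_T.
\]
Since $T_{k-1}$ is a function of $h_{t_k}$, \eqref{eq:sampling} lets us replace $J(\bar\theta_k)$ by $J(\theta_1)$ under the expectation. Moreover, $\sum_{k\le K_T}(T_{k-1}+1)\le T+T_{\min}+K_T$ and $J(\theta_1)\le M_J$. By Lemmas~\ref{lem:count} and~\ref{lem:Y},
\[
  R_0(T)\le C\,\EXP[T_{\min}+K_T+N_T]\le Cd(\sqrt T+T_{\min})\EXP[Y].
\]

\subsubsection{Bound on $R_1(T)$}
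The horizon splits into at most $2K_T$ intervals on which $P_t$ is constant. On an interval that starts at $s$, the sum telescopes and is at most $x_s^\top P_sx_s\le CZ_T^2$. By Lemmas~\ref{lem:count} and~\ref{lem:Y},
\[
  R_1(T)\le C\,\EXP[K_TZ_T^2]\le Cn\sqrt{dT}\,\EXP[Y^{3/2}].
\]

\subsubsection{Bound on $R_2(T)$}
Since $V_t=V_{t+1}-z_tz_t^\top$,
\[
  z_t^\top V_{t+1}^{-1}z_t=1-\frac{\det V_t}{\det V_{t+1}}\le\log\frac{\det V_{t+1}}{\det V_t}.
\]
By \eqref{eq:det}, these terms add up to at most $L_T$. At a fresh time,
\begin{align*}
  \|(\theta_1-\bar\theta_k)^\top z_t\|^2
  &\le\|V_{t+1}^{1/2}(\theta_1-\bar\theta_k)\|^2\,z_t^\top V_{t+1}^{-1}z_t\\
  &\le2\beta_T^2\,z_t^\top V_{t+1}^{-1}z_t.
\end{align*}
The Cauchy--Schwarz inequality over $t$ and Lemma~\ref{lem:Y} now give
\begin{align*}
  R_2(T)&\le2M_\theta M_S\,\EXP\Bigl[Z_T\sum_{t\text{ fresh}}\|(\theta_1-\bar\theta_k)^\top z_t\|\Bigr]\\
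  &\le C\,\EXP\bigl[Z_T\beta_T\sqrt{TL_T}\bigr]\le Cd\sqrt{nT}\,\EXP[Y^{3/2}].
\end{align*}
All three claims follow from $\EXP[Y]\le\EXP[Y^{3/2}]\le C\ell^{3/2}$.\qed

\section{Discussion and Conclusion}

We have reproved the regret bound of~\cite{gagrani} for the same algorithm and under the same assumptions. The difficulty in that paper is that the determinant test is suspended during the first $T_{\min}$ steps of an episode. Our proof never asks that test to keep the covariance close to its starting value. It needs only that the test fires rarely and that episode lengths grow slowly. This removes the comparison of covariances within an episode and the truncated potential sum~\cite[Lemmas~8, 10 and~11]{gagrani}. It also removes the estimates of moments of all orders and the stochastic ordering theory behind them~\cite[Lemmas~4, 5 and~9]{gagrani}. One application of Markov's inequality takes their place.

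The Gaussian integral in Appendix~\ref{app:Y} replaces~\cite[Lemma~7]{gagrani}, whose proof computes a posterior second moment as though the posterior were not truncated. For general $\Omega_1$ that step needs a further argument, since truncation can increase variance: a standard normal variable conditioned on $a\le|x|\le a+1$ has variance at least $a^2$. Our proof uses the posterior only through~\eqref{eq:sampling}. Hence Theorem~\ref{thm:regret} holds for every prior on $\Omega_1$, provided that the samples come from the exact posterior, with any $\Sigma_1\succ0$ in the stopping rule.

\appendices

\section{Proof of Lemma~\ref{lem:state}}

Let $a=\alpha(1-\delta)^{-1}\max_{t\le T}\|w_t\|$. In episode $k$ we have $x_{t+1}=H_kx_t+w_t$. So, for $t_k<t\le\min(t_{k+1},T)$, Assumption~\ref{ass:type} gives
\[
  \|x_t\|\le\alpha\delta^{t-t_k}\|x_{t_k}\|+a.
\]
By \eqref{eq:contract}, $\|x_{t_{k+1}}\|\le\delta\|x_{t_k}\|+a$ for $k<K_T$. Since $x_1=0$, induction gives $\|x_{t_k}\|\le a/(1-\delta)$ for $k\le K_T$. The display then yields $\|x_t\|\le Ca$ for all $t\le T$, and $\|z_t\|\le M_G\|x_t\|$.\qed

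\section{Proof of Lemma~\ref{lem:count}}

\emph{Episodes.} The first $K_T-1$ episodes have total length less than $T$. By \eqref{eq:det}, at most $L_T$ of them halve $\det\Sigma_t$, and all others have $T_k=T_{k-1}+1$. So they split into at most $L_T+1$ runs, in each of which the lengths strictly increase. A run of $a_i$ episodes lasts at least $a_i^2/2$ steps, so $\sum_ia_i^2\le2T$. By the Cauchy--Schwarz inequality,
\[
  K_T-1=\sum_ia_i\le\sqrt{2(L_T+1)T}.
\]

\emph{Stale times.} If $t$ is stale, then $V_{t_k}^{-1/2}V_{t+1}V_{t_k}^{-1/2}\succeq I$ has an eigenvalue larger than $2$, so $\det V_{t+1}>2\det V_{t_k}$. By \eqref{eq:det}, at most $L_T$ episodes contain a stale time. Next, \eqref{eq:length} gives $T_{j+1}^2\le T_j^2+3T_j$. Summing over $1\le j<k$ yields $T_k^2\le T_1^2+3T$ for $k\le K_T$. Since $T_1\le T_{\min}+2$, each of these episodes has length at most $T_{\min}+2+\sqrt{3T}$.\qed

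\section{Proof of Lemma~\ref{lem:Y}}\label{app:Y}

\emph{An exponential moment.} Define the following functions of $(h_t,\phi)$:
\begin{align*}
  U_t(\phi)&=V_t^{-1/2}\sum_{s<t}z_s(x_{s+1}-\phi^\top z_s)^\top,\\
  f_t(\phi)&=(\det V_t)^{-1/2}\exp\bigl(\|U_t(\phi)\|^2/8\bigr).
\end{align*}
Fix $\lambda\in\reals^d$ and a unit vector $v\in\reals^n$. The variable $v^\top w_s$ is standard normal and independent of $(z_{1:s},w_{1:s-1})$. Successive conditioning gives
\[
  \EXP\exp\Bigl(\sum_{s<t}\bigl[(\lambda^\top z_s)(v^\top w_s)-\tfrac12(\lambda^\top z_s)^2\bigr]\Bigr)=1.
\]
The exponent equals $\lambda^\top V_t^{1/2}U_t(\theta_1)v-\frac12\lambda^\top(V_t-I)\lambda$. Integrating over $\lambda\sim\mathcal N(0,I)$ and completing the square, we get
\[
  \EXP\bigl[(\det V_t)^{-1/2}\exp\bigl(\|U_t(\theta_1)v\|^2/2\bigr)\bigr]=1.
\]
Take a maximal $\frac12$-separated set of unit vectors. By comparing volumes, it has at most $5^n$ elements. Every unit vector is within $\frac12$ of this set, so $\|U\|\le2\max_v\|Uv\|$ for any matrix $U$, where $v$ ranges over the set. Summing the last display over these $v$ gives $\EXP[f_t(\theta_1)]\le5^n$.

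\emph{The variable $Y$.} Let
\[
  \Xi=\sum_{t=1}^Te^{\|w_t\|^2/4}+\sum_{k=1}^{K_T}\bigl[f_{t_k}(\theta_1)+f_{t_k}(\bar\theta_k)\bigr]\ge1,
\]
and set $Y=\ell+\frac1n\log\Xi\ge1$. We have $\EXP[e^{\|w_t\|^2/4}]=2^{n/2}$ and $\sum_{k\le K_T}f_{t_k}(\theta_1)\le\sum_{t\le T}f_t(\theta_1)$. Together with \eqref{eq:sampling}, this gives $\EXP[\Xi]\le3T\cdot5^n$. By Jensen's inequality,
\[
  \EXP[e^Y]=e^\ell\,\EXP[\Xi^{1/n}]\le15Te^\ell\le e^{4\ell}.
\]
Markov's inequality gives $\PR(Y>4\ell+s)\le e^{-s}$ for $s\ge0$, and so $\EXP[Y^{3/2}]\le C\ell^{3/2}$.

\emph{The three bounds.} Every term of $\Xi$ is at most $e^{nY}$. Thus $\|w_t\|^2\le4nY$, and $Z_T^2\le CnY$ by Lemma~\ref{lem:state}. Since $(1+\|\Sigma_1\|)nT\le e^Y$,
\[
  L_T\le d\log_2(1+CYe^Y)\le CdY.
\]
For $k\le K_T$ and $\phi\in\{\theta_1,\bar\theta_k\}$, the bound $f_{t_k}(\phi)\le e^{nY}$ and \eqref{eq:det} give
\[
  \|U_{t_k}(\phi)\|^2\le8nY+4L_T\le CdY.
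\]
Finally, $U_t(\phi)-U_t(\theta_1)=V_t^{-1/2}(V_t-I)(\theta_1-\phi)$, so
\[
  V_{t_k}^{1/2}(\theta_1-\bar\theta_k)
  =U_{t_k}(\bar\theta_k)-U_{t_k}(\theta_1)+V_{t_k}^{-1/2}(\theta_1-\bar\theta_k).
\]
The last term has norm at most $2M_\theta$. Hence $\beta_T^2\le CdY$.\qed

\begin{thebibliography}{14}

\bibitem{gagrani}
M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang, ``A modified Thompson sampling-based learning algorithm for unknown linear systems,'' in \emph{IEEE Conference on Decision and Control}, 2022. arXiv:2108.08502.

\bibitem{abbasi-lq}
Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Conference on Learning Theory}, pp.~1--26, 2011.

\bibitem{mania}
H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Neural Information Processing Systems}, 2019.

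\bibitem{simchowitz}
M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' in \emph{International Conference on Machine Learning}, pp.~8937--8948, 2020.

\bibitem{abeille}
M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' in \emph{International Conference on Machine Learning}, pp.~1--9, 2018.

\bibitem{kargin}
T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' in \emph{Conference on Learning Theory}, 2022.

\bibitem{ouyang}
Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Posterior sampling-based reinforcement learning for control of unknown linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~8, pp.~3600--3607, 2020. Earlier version: arXiv:1709.04047.

\bibitem{kim}
Y.~Kim, G.~Kim, J.~Park, and I.~Yang, ``Approximate Thompson sampling for learning linear quadratic regulators with $O(\sqrt T)$ regret.'' arXiv:2405.19380, 2024.

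\bibitem{wang}
T.~Wang, D.~Zhou, and Q.~Gu, ``Provably efficient reinforcement learning with linear function approximation under adaptivity constraints,'' in \emph{Neural Information Processing Systems}, 2021.

\bibitem{chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan, ``Parallelizing contextual bandits.'' arXiv:2105.10590, 2021.

\bibitem{pena}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Annals of Probability}, vol.~32, pp.~1902--1933, 2004.

\bibitem{abbasi-bandit}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Neural Information Processing Systems}, 2011.

\bibitem{ziemann}
I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni, and G.~J. Pappas, ``A tutorial on the non-asymptotic theory of system identification.'' arXiv:2309.03873, 2023.

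\bibitem{russo}
D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior sampling,'' \emph{Mathematics of Operations Research}, vol.~39, no.~4, pp.~1221--1243, 2014.

\end{thebibliography}
\end{document}
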